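# Fixed-Parameter PAC Learning Needs Only Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameterized theory of PAC learning due to Brand, Ganian and Simonov rests on a theorem linking learnability to consistency checking. That theorem requires a small hypothesis space, and its proof does not determine when polynomially many samples suffice.

We turn the link into an exact characterization, valid for every problem whose hypotheses can be evaluated by an algorithm. The key step shows that every fixed-parameter learner can be made to use polynomially many samples. Hence the theory's two notions of fixed-parameter learnability coincide, and the class $\mathsf{PAC}[\mathrm{xp},\mathrm{fpt}]$, whose role was left open, contains no additional problems. We then determine all remaining relations between the classes for efficiently evaluable problems. In particular, we show that the XP version of the original link fails unless $\mathsf{NP}=\mathsf{ZPP}$.

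## 1 Introduction

A learning algorithm consumes two resources, time and samples, and the second is often the more expensive one. When a problem cannot be learned in polynomial time, it is therefore important to know which resource has to grow. Brand, Ganian and Simonov (2023), henceforth BGS, formalized this question by equipping PAC learning (Valiant 1984) with a parameter $k$ for the target and a parameter $\ell$ for the distribution. Their class $\mathsf{FPT\text{-}PAC}$ allows both resources to grow by an arbitrary computable factor $f(k,\ell)$. Their class $\mathsf{FPT\text{-}PAC_{time}}$ allows this only for time.

The central result of BGS connects these classes to *consistency checking*, the task of fitting a hypothesis to a list of labeled samples. Their Theorem 3.17 derives checking algorithms from learners. Their Theorem 3.19 states a converse: if checking is fixed-parameter tractable and the hypothesis space $\mathcal H_{n,k}$ satisfies $\log|\mathcal H_{n,k}|\le f(k)n^{O(1)}$, then the problem is in $\mathsf{FPT\text{-}PAC_{time}}$. An analogous statement is made for XP.

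Two issues remain. The bound on $\mathcal H_{n,k}$ excludes many learnable problems. Moreover, the learner in the proof draws more than $\log|\mathcal H_{n,k}|$ samples, so the argument only gives membership in $\mathsf{FPT\text{-}PAC}$ and $\mathsf{XP\text{-}PAC}$, respectively.

**Contribution.** Our main result, Theorem 3.6, settles both issues in the fixed-parameter case. Whenever hypotheses can be evaluated by some algorithm, however slow, the following are equivalent:

1. approximately consistent hypotheses of moderate length can be found in randomized fixed-parameter time;
2. the problem is in $\mathsf{FPT\text{-}PAC}$;
3. the problem is in $\mathsf{FPT\text{-}PAC_{time}}$.

The hypothesis space may be arbitrarily large. In fact, a factor $f(k,\ell)$ in the sample bound can always be replaced by an arbitrarily slowly growing computable function of the dimension and the target size. The same argument gives a negative answer to the closing question of BGS, which asks for non-trivial problems in $\mathsf{PAC}[\mathrm{xp},\mathrm{fpt}]$: this class equals $\mathsf{XP\text{-}PAC_{time}}$.

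Next, we establish the limits of these results. The evaluation assumption cannot be dropped. Saving samples can increase the parameter dependence of the running time exponentially, and this is unavoidable under the randomized Exponential Time Hypothesis (ETH). The XP statement of Theorem 3.19 is false unless $\mathsf{NP}=\mathsf{ZPP}$, even when consistency checking takes polynomial time. Altogether, for efficiently evaluable problems, the classes form a chain with exactly four levels if $\mathsf{NP}\ne\mathsf{ZPP}$, and one level otherwise.

Finally, we exhibit both the positive and the negative phenomenon in DNF learning.

## 2 Preliminaries

Logarithms are binary, and $[m]=\{1,\dots,m\}$. Randomized algorithms may draw uniform integers from a given range. Theorem numbers for BGS refer to the arXiv version.

### PAC-Learning

**Definition 2.1.** A *parameterized learning problem* $\mathcal L$ consists of:

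- a map $\rho$ assigning a Boolean function to every binary string $r$, called its *representation*;
- a computable parameter $\kappa(r)\in\mathbb N$;
- a parameter $\lambda(\mathcal D)\in\mathbb N$ of distributions on $\{0,1\}^n$, monotone under inclusion of supports.

We let $\mathcal H_{n,k}$ be the set of all $r$ such that $\kappa(r)\le k$ and $\rho(r)$ has $n$ variables.

Applying monotonicity in both directions shows that $\lambda$ depends only on the support. We thus also write $\lambda(X)$ for sets $X$.

**Definition 2.2.** A *learner* receives $n,\varepsilon,\delta,k,\ell$ and may request independent samples $(x,\rho(r^*)(x))$ with $x\sim\mathcal D$. It is promised that $r^*\in\mathcal H_{n,k}$ and $\lambda(\mathcal D)\le\ell$. It always outputs some $h$ with $\kappa(h)\le k$, and with probability at least $1-\delta$,
$$\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[\rho(h)(x)\ne\rho(r^*)(x)]\le\varepsilon .$$

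A hypothesis of the wrong arity counts as wrong everywhere. We take $1/\varepsilon$ and $1/\delta$ to be integers that are at least $2$. As in BGS, the target size $s=|r^*|$ is not an input. Resource bounds hold on every run.

*Remark 2.3.* BGS define $k$ and $\ell$ as exact values but use them as upper bounds in their reductions. We adopt the latter reading. Theorem 3.2 and the results of Section 4 hold under both, since the former passes on $k,\ell$ unchanged and the reductions in the latter supply exact values.

We will use one classical bound.

**Fact 2.4** (Blumer et al. 1989). *For a class of VC dimension $d$ containing the target, $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples ensure, with probability at least $1-\delta$, that every consistent member has error at most $\varepsilon$.*

### Parameterized Complexity

Put $N=n+s+1/\varepsilon+1/\delta$. The symbols $\mathrm{poly}$, $\mathrm{fpt}$ and $\mathrm{xp}$ denote bounds of the form $(N+k+\ell)^{O(1)}$, $f(k,\ell)N^{O(1)}$ and $N^{f(k,\ell)}$. Throughout, $f$ is positive, computable and non-decreasing.

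**Definition 2.5** (BGS). $\mathsf{PAC}[T,S]$ consists of the problems learnable in time $T$ from $S$ samples. Furthermore,
$$\begin{aligned}
\mathsf{FPT\text{-}PAC_{time}}&=\mathsf{PAC}[\mathrm{fpt},\mathrm{poly}],&\qquad \mathsf{FPT\text{-}PAC}&=\mathsf{PAC}[\mathrm{fpt},\mathrm{fpt}],\\
\mathsf{XP\text{-}PAC_{time}}&=\mathsf{PAC}[\mathrm{xp},\mathrm{poly}],& \mathsf{XP\text{-}PAC}&=\mathsf{PAC}[\mathrm{xp},\mathrm{xp}].
\end{aligned}$$

**Definition 2.6.** A problem is *effective* if an algorithm, given $r$, $k$ and $x\in\{0,1\}^n$, decides whether $r\in\mathcal H_{n,k}$ and, if so, computes $\rho(r)(x)$. It is *polynomially evaluable* if this takes time $(|r|+n+k)^{O(1)}$.

All formula and graph learning problems studied by BGS are effective. In our constructions, a malformed string $r$ represents the constant $0$ on one variable and has $\kappa(r)=|r|$. All tasks are trivial at this arity, so we ignore such strings.

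## 3 Fixed-Parameter Learning from Few Samples

If the dimension and the target are small compared to the parameters, exhaustive search is affordable and needs few samples. Otherwise, the parameter dependence of the sample bound is negligible. The next lemma implements this distinction without knowledge of $s$.

**Lemma 3.1.** *Let $\mathcal A$ be a learner for an effective problem, and let $B=B(k,\ell)$ be computable. There is a learner that first spends fpt time and $O((s+\log(1/\delta))/\varepsilon)$ samples, and then either halts or calls $\mathcal A$ once, with $\delta/2$ in place of $\delta$. The call occurs only if $n+s>B$.*

*Proof.* If $n>B$, call $\mathcal A$ immediately. Otherwise, perform rounds $j=0,\dots,B$. In round $j$, extend the list of samples to length
$$t_j=\bigl(2j+2+\lceil\log(1/\delta)\rceil\bigr)/\varepsilon$$
and examine all strings of length $j$. If one belongs to $\mathcal H_{n,k}$ and agrees with the list, output it and halt. If no round succeeds, call $\mathcal A$ on fresh samples and return its output.

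The probability that some string of length $j$ has error greater than $\varepsilon$ and agrees with the first $t_j$ samples is at most
$$2^j(1-\varepsilon)^{t_j}\le 2^{j-\varepsilon t_j}\le\delta\,2^{-j-2}.$$
These probabilities sum to at most $\delta/2$. Since $\mathcal A$ fails with probability at most $\delta/2$, the algorithm is a learner.

The target agrees with every list, so no run gets past round $s$. Thus the rounds use at most $t_s$ samples, and they can all fail only if $s>B$.

The rounds examine fewer than $2^{B+1}$ strings, each on at most $t_B$ samples. All these strings and samples have length at most $B$. By effectiveness, the cost of one evaluation is bounded by a computable function of $B$ and $k$. Hence the rounds take fpt time. ∎

**Theorem 3.2.** *Suppose that an effective problem is learnable in fpt (respectively, xp) time from $f(k,\ell)\cdot p(n,s,1/\varepsilon,1/\delta)$ samples. Let $\omega:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. Then the problem is learnable in fpt (respectively, xp) time from*
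$$O\!\left(\frac{s+\log(1/\delta)}{\varepsilon}\right)+\omega(n+s)\cdot p(n,s,1/\varepsilon,2/\delta)$$
*samples. In particular, for effective problems,*
$$\mathsf{FPT\text{-}PAC}=\mathsf{FPT\text{-}PAC_{time}}\qquad\text{and}\qquad\mathsf{PAC}[\mathrm{xp},\mathrm{fpt}]=\mathsf{XP\text{-}PAC_{time}}.$$

*Proof.* Apply Lemma 3.1 with the least $B$ satisfying $\omega(B)\ge f(k,\ell)$. Whenever the original learner is called, $f(k,\ell)\le\omega(n+s)$. For the equalities, take $\omega(x)=x$. ∎

The theorem uses the fact that sample bounds may depend on $s$, as is standard in PAC learning. It also needs effectiveness.

**Proposition 3.3.** *Some non-effective problem lies in $\mathsf{FPT\text{-}PAC}\setminus\mathsf{XP\text{-}PAC_{time}}$.*

*Proof.* For each $n\ge2$, choose an $n$-variable function $\tau_n$ uniformly at random, and let $1^n$ represent it. In addition, represent every $n$-variable function by a $0$ followed by its truth table. All these strings have $\kappa=n$, and $\lambda\equiv1$. Since $n\le k$, fitting a truth table is an fpt learner by Fact 2.4.

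Fix an algorithm and a constant $c$. Run the algorithm on target $1^n$ under the uniform distribution, with $k=n$, $\ell=1$ and $\varepsilon=\delta=1/4$, and allow it $n^c$ samples. Given its coins and samples, the unseen values of $\tau_n$ are independent fair bits. By Chebyshev's inequality, it achieves error at most $1/4$ with probability $o(1)$.

By Markov's inequality, only an $o(1)$ fraction of the choices of $\tau_n$ let it succeed with probability at least $3/4$. Almost surely, it therefore fails for some $n$. There are countably many algorithms and constants, so some sequence $(\tau_n)$ defeats them all. ∎

### Consistency Checking: An Exact Link

To handle arbitrary hypothesis spaces, we bound the length of the returned hypothesis and permit a small fraction of mistakes.

**Definition 3.4** (Succinct Checker). A *succinct checker* is a randomized algorithm that receives $n,\varepsilon,\delta,k,\ell$ and a list of $t$ labeled samples, possibly with repetitions. It is promised that the set of listed points has $\lambda\le\ell$ and that some member of $\mathcal H_{n,k}$ agrees with the list. Let $s$ be the length of the shortest such member. We require, for some $f$ and some constants $c\ge1$ and $0\le\alpha<1$, that:

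1. it runs in time $f(k,\ell)(N+t)^c$;
2. it always outputs $h$ with $\kappa(h)\le k$ and $|h|\le f(k,\ell)N^ct^\alpha$;
3. with probability at least $1-\delta$, the output mislabels at most $\varepsilon t$ entries.

The next lemma adapts the classical Occam arguments to this notion.

**Lemma 3.5.** *A problem is in $\mathsf{FPT\text{-}PAC}$ if and only if it has a succinct checker.*

*Proof.* Given a learner, answer its requests with uniformly random entries of the list. Its error under this distribution is the fraction of mislabeled entries. Its output is no longer than its running time, so we obtain a succinct checker with $\alpha=0$.

Conversely, suppose we have a succinct checker. For $i=1,2,\dots$, put $t_i=2^i$ and $\delta_i=\delta/(4i^2)$. Run the checker on $t_i$ fresh samples, with $\varepsilon/2$ and $\delta_i$, to obtain $h_i$. The promise holds by monotonicity of $\lambda$. Output the first $h_i$ satisfying
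$$\varepsilon t_i/8\ \ge\ 2|h_i|+1+\log(1/\delta_i).\tag{3.1}$$

Fix a round $i$ and a string $h$ that satisfies (3.1) and has error greater than $\varepsilon$. By the Chernoff bound, $h$ mislabels at most $\varepsilon t_i/2$ samples with probability at most
$$e^{-\varepsilon t_i/8}\le\delta_i\,2^{-2|h|-1}.$$
The sum over all binary strings is $\delta_i$. Including failures of the checker, the total failure probability is at most $2\sum_i\delta_i<\delta$.

On every run, $|h_i|\le f(k,\ell)(4i^2N)^c2^{\alpha i}$. Thus (3.1) holds once $2^i\ge F\,i^{2c}2^{\alpha i}$, for a suitable $F=O(f(k,\ell)N^{c+1})$. Since $i^{2c}=O(2^{(1-\alpha)i/2})$, the algorithm stops with $t_i=O(F^{2/(1-\alpha)})$. Its time and sample bounds are therefore fpt. ∎

**Theorem 3.6** (Main Theorem). *For every effective parameterized learning problem $\mathcal L$, the following are equivalent:*

1. *$\mathcal L$ has a succinct checker;*
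2. *$\mathcal L\in\mathsf{FPT\text{-}PAC}$;*
3. *$\mathcal L\in\mathsf{FPT\text{-}PAC_{time}}$.*

*In this case, the polynomial sample bound can be chosen independently of $k$ and $\ell$.*

*Proof.* Combine Lemma 3.5 and Theorem 3.2. ∎

Exact checking yields a more explicit bound. We say that *consistency checking is in FPT* if a deterministic algorithm, given $k$, $\ell$ and $t$ labeled samples whose points have $\lambda\le\ell$, finds a consistent member of $\mathcal H_{n,k}$, if there is one, in time $f(k,\ell)(n+t)^{O(1)}$. For *XP*, the time bound is $(n+t)^{f(k,\ell)}$. Let $d(n,k,\ell)$ be the largest size of a set $X$ that has $\lambda(X)\le\ell$ and is shattered by $\mathcal H_{n,k}$.

**Theorem 3.7.** *Let $\mathcal L$ be effective with $d(n,k,\ell)\le f(k,\ell)n^c$, and let $\omega$ be as in Theorem 3.2. If consistency checking is in FPT (respectively, XP), then $\mathcal L$ is in $\mathsf{FPT\text{-}PAC_{time}}$ (respectively, $\mathsf{XP\text{-}PAC_{time}}$), with sample bound*
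$$O\!\left(\frac{s+\omega(n+s)\,n^c\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* By monotonicity of $\lambda$, the restriction of $\mathcal H_{n,k}$ to the support of $\mathcal D$ has VC dimension at most $f(k,\ell)n^c$. By Fact 2.4, fitting a hypothesis to
$$O\bigl((f(k,\ell)n^c\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\bigr)$$
samples gives a learner with the required running time. Apply Lemma 3.1 with the least $B$ satisfying $\omega(B)\ge f(k,\ell)$. ∎

*Remark 3.8.* We have $d(n,k,\ell)\le\log|\mathcal H_{n,k}|$. For effective problems, Theorem 3.7 thus proves the FPT statement of Theorem 3.19 of BGS under a weaker assumption and with a parameter-free sample bound.

## 4 The Limits of Saving Samples

We now construct problems in which many samples reveal a satisfying assignment of a formula, while a learner with few samples must find one on its own.

Fix an encoding, with padding, in which every $m$-bit string $\varphi$ is a 3-CNF formula on at most $m$ variables. Let $m\ge4$ be a power of two, and let $q=2^e$ with $m\le q\le2^m$. The field $\mathbb F_q$ can be constructed deterministically in time polynomial in $e$ (Shoup 1990).

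Samples have length $n=5m$ and are read as five $m$-bit words. The *block* of $(\varphi,e)$ is
$$Z=\{(\varphi,e,i,x,y): i\in[m],\ x,y\in\mathbb F_q\}.$$
We abbreviate its points as $(i,x,y)$ and call $i$ the *layer*. Note that $|Z|=mq^2$, and put $u=q^2/(2m)$. For $a\in\mathbb F_q$ and $w\in\{0,1\}^m$, define
$$p_{a,w,i}(X)=a+\sum_{j=1}^{i}w_jX^j,\qquad E_{a,w}=\{(i,x,p_{a,w,i}(x)):i\in[m],\ x\in\mathbb F_q\}.$$
For each fixed $w$, the $q$ sets $E_{a,w}$ partition $Z$.

Each block has two kinds of representations:

- A *certificate* is a tuple $(\varphi,e,a,w)$ in which $w$ satisfies $\varphi$. It has length $O(m)$ and accepts exactly $Z\setminus E_{a,w}$.
- A *table* consists of $(\varphi,e)$ and an explicitly listed set $T\subseteq Z$ with $|Z\setminus T|\ge u$. It has length $O(m^2q^2)$ and accepts exactly $T$.

In the problem $\mathcal L_1$, these representations have $\kappa=\lceil e/\log m\rceil$. In the problem $\mathcal L_2$, they have $\kappa=e$. Both problems have $\lambda\equiv1$ and are polynomially evaluable.

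**Lemma 4.1.** *Consistency checking for $\mathcal L_1$ and $\mathcal L_2$ takes deterministic polynomial time.*

*Proof.* Reject if a point has two different labels or if no block of arity $n$ has $\kappa\le k$. If there are no positive samples, return an empty table with $q=m$. Otherwise, the set $P$ of positive points must lie in a single block $Z$ with $\kappa\le k$, and we reject if it does not. Put $U=Z\setminus P$. If $|U|\ge u$, return the table $P$.

Suppose that $|U|<u$. Then only certificates can be consistent. Also, $|P|>|Z|/2$, so we may spend time polynomial in $m$ and $q$.

Call a prefix $(a,w_1,\dots,w_i)$ *alive* if $(j,x,p_{a,w,j}(x))\in U$ for all $j\le i$ and $x\in\mathbb F_q$. Every prefix of a consistent certificate is alive.

For each $i\ge1$, fewer than $L=q/m$ prefixes are alive. Indeed, distinct prefixes define distinct polynomials of degree at most $m$, whose graphs share at most $m$ points. Hence $L$ alive prefixes would cover at least
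$$Lq-m\binom L2\ \ge\ \frac{q^2}{m}-\frac{q^2}{2m}=u$$
points of $U$ in layer $i$, a contradiction.

We can thus start from the $q$ choices of $a$ and extend prefixes one bit at a time, keeping only those that are alive. Finally, we test each surviving pair $(a,w)$ against $\varphi$ and all samples. ∎

**Lemma 4.2.** *Let $\mathcal A$ be a learner for $\mathcal L_1$ or $\mathcal L_2$. Fix $m$ and $q$, let $k$ be the corresponding value of $\kappa$, and set $\ell=1$, $\varepsilon=1/(4m^2)$ and $\delta=1/4$. Suppose that, on these inputs, $\mathcal A$ draws fewer than $q$ samples whenever the target is a certificate with these values of $m$ and $q$.*

*Then satisfiability of $m$-bit formulas can be decided by a procedure that never errs and answers with probability at least $5/8$. It uses one run of $\mathcal A$ on a target of length $O(m^2q^2)$, with overhead polynomial in $m$ and $q$.*

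*Proof.* Given $\varphi$, let $Z$ be the block of $(\varphi,\log q)$. Choose a uniformly random set $U\subseteq Z$ of size $u$. Run $\mathcal A$ with the table $Z\setminus U$ as the target, under the uniform distribution on $Z\setminus U$. This is a legal learning instance for every $\varphi$, and all labels are $1$. Answer as follows:

- If $\mathcal A$ requests a $q$-th sample, stop and answer "unsatisfiable".
- If it halts earlier with a certificate of $Z$, answer "satisfiable".
- Otherwise, give no answer.

The answer "satisfiable" is clearly correct. Suppose now that some $w$ satisfies $\varphi$. Any $q-1$ points avoid one of the $q$ disjoint sets $E_{a,w}$. Thus every run prefix containing at most $q-1$ samples can also occur with a certificate $(\varphi,e,a,w)$ as the target, under the uniform distribution on $Z$. By assumption, such a prefix does not lead to a $q$-th request. So the answer "unsatisfiable" is also always correct.

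To bound the probability of no answer, condition on the coins and samples of a run that gives none. These determine an output $h$ that is not a certificate of $Z$. We can therefore fix a set $W\subseteq Z$ of $u$ points that $h$ does not accept.

The observed samples are equally likely under every choice of $U$ that avoids them, so the conditional distribution of $U$ is uniform over these choices. Each point of $W$ thus lies in $U$ with probability at most
$$\frac{u}{|Z|-q}\le\frac{2u}{|Z|}=\frac1{m^2}.$$
By Markov's inequality, $|W\cap U|\ge u/2$ has probability at most $2/m^2\le1/8$. Outside this event,
$$\operatorname{err}(h)\ge\frac{|W\setminus U|}{|Z|}>\frac{u}{2|Z|}=\varepsilon .$$
Since $\mathcal A$ has error greater than $\varepsilon$ with probability at most $1/4$, the probability of no answer is at most $1/4+1/8$. ∎

**Theorem 4.3.** *The problem $\mathcal L_1$ has polynomial-time consistency checking, satisfies $\log|\mathcal H_{n,k}|\le n^{O(k)}$, and lies in $\mathsf{XP\text{-}PAC}$. Unless $\mathsf{NP}=\mathsf{ZPP}$, it does not lie in $\mathsf{XP\text{-}PAC_{time}}$.*

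*Proof.* Representations in $\mathcal H_{n,k}$ have $q\le m^k$, and hence length $O(m^{2k+2})$. Lemma 4.1 and Fact 2.4 give the positive claims.

Suppose that a learner uses xp time and polynomially many samples. On certificate targets with the inputs of Lemma 4.2, we have $N+k+\ell=O(m^2)$. The learner thus draws at most $m^c$ samples, for an integer $c$ independent of $k$. Fix $k=c+1$ and $q=m^k$, which is admissible for all large $m$. Since $k$ is constant, Lemma 4.2 decides 3-SAT in zero-error polynomial time. ∎

*Remark 4.4.* This refutes the XP statement of Theorem 3.19 of BGS unless $\mathsf{NP}=\mathsf{ZPP}$. Their checking problem additionally asks for a representation of length at most $\log|\mathcal H_{n,k}|$. To meet this condition literally, let tables carry an ignored suffix of up to $K$ bits, where $K=\Theta(m^2q^2)$ bounds the length of all original representations of the block. Then $K\le\log|\mathcal H_{n,k}|$ whenever the block has $\kappa\le k$, and the proofs are unchanged.

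The second problem shows that the exhaustive search in Lemma 3.1 cannot be avoided in general.

**Theorem 4.5.** *The problem $\mathcal L_2$ is learnable in time $2^{O(k)}N^{O(1)}$. It is learnable from polynomially many samples in time $2^{2^{O(k)}}N^{O(1)}$, but not in time $2^{2^{o(k)}}N^{O(1)}$ unless the randomized ETH fails. It is not in $\mathsf{PAC}[\mathrm{poly},\mathrm{poly}]$ unless $\mathsf{NP}=\mathsf{ZPP}$.*

*Proof.* Here $\log|\mathcal H_{n,k}|=O(4^kn^2)$, so Lemma 4.1 and Fact 2.4 give the first learner. Applying Lemma 3.1 with $B=4^k$ gives the second, because evaluations take polynomial time.

Given any learner with polynomially many samples, choose $c$ as in the previous proof. Put $q=m^{c+1}$, so that $k=(c+1)\log m$. If the learner runs in time $2^{2^{o(k)}}N^{O(1)}$, then Lemma 4.2 decides $m$-bit instances of 3-SAT in time $2^{m^{o(1)}}$. This contradicts the randomized ETH, which excludes randomized algorithms that are subexponential in the number of variables. If the learner runs in polynomial time, we obtain $\mathsf{NP}=\mathsf{ZPP}$. ∎

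We can now determine all relations between the classes.

**Theorem 4.6.** *For polynomially evaluable problems,*
$$\begin{aligned}
\mathsf{PAC}[\mathrm{poly},\mathrm{poly}]&\subseteq\mathsf{FPT\text{-}PAC_{time}}=\mathsf{FPT\text{-}PAC}\\
&\subseteq\mathsf{XP\text{-}PAC_{time}}=\mathsf{PAC}[\mathrm{xp},\mathrm{fpt}]\subseteq\mathsf{XP\text{-}PAC}.
\end{aligned}$$
*If $\mathsf{NP}\ne\mathsf{ZPP}$, all three inclusions are strict, even for constant $\lambda$. If $\mathsf{NP}=\mathsf{ZPP}$, all six classes coincide.*

*Proof.* The chain follows from Theorem 3.2. Assume that $\mathsf{NP}\ne\mathsf{ZPP}$. The first and last inclusions are strict by Theorems 4.5 and 4.3.

For the middle inclusion, use samples $(\varphi,j)$ of length $2m$, where $j\in[m]$, and let $\lambda\equiv1$. Represent the concept accepting only $(\varphi,j)$ by the long string $(\varphi,j,1^{m^j})$, and also by $(\varphi,j,w)$ for each $w$ satisfying $\varphi$. These strings have $\kappa=j$. Add a representation of the zero concept with length $O(m)$ and $\kappa=0$.

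This problem is polynomially evaluable. It lies in $\mathsf{XP\text{-}PAC_{time}}$: draw $\lceil\log(1/\delta)\rceil/\varepsilon$ samples, and output the long string if a positive sample appears and the zero concept otherwise.

Suppose it has a learner with running time $f(k,\ell)N^c$, where $c$ is an integer. Fix $k=c+1$, $\ell=1$ and $\varepsilon=\delta=1/4$. Run the learner for $m^k-1$ steps, always supplying the positive sample $(\varphi,k)$.

If $\varphi$ is satisfiable, this oracle agrees with a target of length $O(m)$, so for large $m$ the learner halts in time. Failure to halt therefore proves unsatisfiability. If the learner does halt, it cannot have written the long string. It then either supplies a satisfying assignment or has error $1$, and the latter has probability at most $1/4$. This places 3-SAT in $\mathsf{ZPP}$, a contradiction.

Finally, assume that $\mathsf{NP}=\mathsf{ZPP}$, and take any polynomially evaluable problem. Run the rounds of Lemma 3.1 without the bound $B$. Round $j$ is an NP search problem. By prefix search, it has a polynomial-time algorithm that never errs and gives up with probability at most $\delta2^{-j-2}$. If it gives up, output a fixed string of minimum $\kappa$ and halt. Every run ends by round $s$, and the total failure probability is at most $\delta$. Hence the problem is in $\mathsf{PAC}[\mathrm{poly},\mathrm{poly}]$. ∎

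## 5 Previous Work on Time and Samples

With the results in place, we can identify the earlier ideas they use.

The framework is that of BGS. Ganian, Khazaliya and Simonov (2023) restate its link to consistency checking, retain the separate classes, and classify a range of graph problems. They also report knowing no natural problem in $\mathsf{PAC}[\mathrm{xp},\mathrm{fpt}]$ outside the lower classes, which Theorem 3.2 explains.

Lemma 3.5 uses classical tools: the simulation of Pitt and Valiant (1988), Occam's razor (Blumer et al. 1987), and its version for approximately consistent hypotheses (Kearns and Li 1993). Learning in stages when the target size is unknown appears in Haussler et al. (1991) and Linial, Mansour and Rivest (1991). The case distinction in Lemma 3.1 is modeled on the standard proof that decidable fixed-parameter tractable problems have kernels (see Flum and Grohe 2006).

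Tradeoffs between time and samples were obtained from cryptographic assumptions by Decatur, Goldreich and Ron (1999) and Servedio (2000). The closest predecessor of Section 4 is the work of Blanc et al. (2025), who base such tradeoffs on NP-hardness. As in their construction, we place a formula in the samples and encode a witness in the labels.

Their lower bounds also cover improper learners, whereas ours use properness. On the other hand, their classes are efficiently learnable from a number of samples linear in the witness length. Theorem 4.3 needs a lower bound that exceeds every fixed polynomial in $n+s$ as $k$ grows. The counting in Lemma 4.1 is the usual Johnson-type argument for list recovery of polynomial codes (cf. Guruswami and Sudan 1999).

## 6 Parameterized DNF Learning

Consider Learning DNF with $\kappa\equiv0$, so that the number of terms is unrestricted. A formula is encoded by its number of variables and its terms, with indices in binary. The hypothesis space is too large for Theorem 3.19 of BGS. Consistency checking is easy, since one can use a separate term for each positive sample.

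For $X\subseteq\{0,1\}^n$, form the graph on the variables in which two are adjacent if some member of $X$ sets both to true. Let $\lambda_{\mathrm{deg}}(X)$ be its degeneracy. Let $\lambda_{\mathrm{size}}(X)$ be the least $\ell\ge1$ with $|X|\le(n+1)^\ell$. Both parameters are monotone.

**Theorem 6.1.** *Learning DNF parameterized by $\lambda_{\mathrm{deg}}$ is in $\mathsf{FPT\text{-}PAC_{time}}$, with the sample bound of Theorem 3.7 for $c=1$.*

*Proof.* The true variables of a sample form a clique. In a degeneracy ordering, a non-empty clique is determined by its first vertex and a subset of that vertex's at most $\ell$ later neighbors. Thus $d(n,k,\ell)\le2^\ell n+1$, and Theorem 3.7 applies. ∎

For the lower bound, we use the theorem of Alekhnovich et al. (2008): unless $\mathsf{NP}=\mathsf{RP}$, DNF formulas of length at most $s$ cannot be PAC learned with DNF hypotheses in time polynomial in $n,s,1/\varepsilon,1/\delta$.

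**Theorem 6.2.** *Learning DNF parameterized by $\lambda_{\mathrm{size}}$ is in $\mathsf{XP\text{-}PAC}$. It is not in $\mathsf{XP\text{-}PAC_{time}}$ unless $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Membership follows from Fact 2.4, since $d(n,k,\ell)\le(n+1)^\ell$.

Suppose that $\mathcal A$ uses xp time and $(N+k+\ell)^c$ samples, where $c$ is an integer. Fix $k=0$ and $\ell=2c+2$. Given an ordinary DNF learning instance with length bound $s$, let $\nu$ be the maximum of $n$, $s$, $3/(\varepsilon\delta)$ and a sufficiently large constant. Pad the samples with zeros to length $\nu$, and call the resulting distribution $\mathcal D$.

Run $\mathcal A$ with accuracy and confidence parameters $1/\nu$. When its promise holds, it uses at most $M=O(\nu^c)$ samples and time polynomial in $\nu$. Enforce these bounds, and return the zero formula if they are exceeded or the output is not a DNF on $\nu$ variables.

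Although $\mathcal D$ may violate the promise, we claim that the expected error is at most $3/\nu$. For the analysis, draw a list of $\nu^\ell$ independent points from $\mathcal D$. Choose $M$ training points and one test point independently and uniformly from this list. For every list the promise holds, so the test point is mislabeled with probability at most $2/\nu$.

The $M+1$ chosen positions are distinct except with probability at most $(M+1)^2/\nu^\ell\le1/\nu$. Conditioned on their being distinct, the points are independent draws from $\mathcal D$. This proves the claim.

By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $3/(\nu\varepsilon)\le\delta$. Setting the padding variables to zero yields a polynomial-time proper learner for DNF, so $\mathsf{NP}=\mathsf{RP}$. ∎

## 7 Conclusion

For effective problems, there is a single notion of fixed-parameter PAC learnability. It is characterized by succinct consistency checking and always permits a polynomial sample bound. The distinction between time and samples reappears in the parameter dependence of the running time and at the level of XP.

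The problem showing that an exponential increase in parameter dependence is necessary was built for that purpose. Does the same increase occur for a natural problem, such as DNF learning parameterized by $\lambda_{\mathrm{deg}}$?

## References

- Alekhnovich, M.; Braverman, M.; Feldman, V.; Klivans, A. R.; and Pitassi, T. 2008. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.* 74(1).
- Blanc, G.; Koch, C.; Strassle, C.; and Tan, L.-Y. 2025. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
- Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's razor. *Inf. Process. Lett.* 24(6).
- Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4).
- Brand, C.; Ganian, R.; and Simonov, K. 2023. A parameterized theory of PAC learning. *AAAI*, 6834–6841. arXiv:2304.14058.
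- Decatur, S. E.; Goldreich, O.; and Ron, D. 1999. Computational sample complexity. *SIAM J. Comput.* 29(3).
- Flum, J.; and Grohe, M. 2006. *Parameterized Complexity Theory*. Springer.
- Ganian, R.; Khazaliya, L.; and Simonov, K. 2023. Consistency-checking problems: A gateway to parameterized sample complexity. *IPEC*. arXiv:2308.11416.
- Guruswami, V.; and Sudan, M. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory* 45(6).
- Haussler, D.; Kearns, M.; Littlestone, N.; and Warmuth, M. K. 1991. Equivalence of models for polynomial learnability. *Inf. Comput.* 95(2).
- Kearns, M.; and Li, M. 1993. Learning in the presence of malicious errors. *SIAM J. Comput.* 22(4).
- Linial, N.; Mansour, Y.; and Rivest, R. L. 1991. Results on learnability and the Vapnik–Chervonenkis dimension. *Inf. Comput.* 90(1).
- Pitt, L.; and Valiant, L. G. 1988. Computational limitations on learning from examples. *J. ACM* 35(4).
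- Servedio, R. A. 2000. Computational sample complexity and attribute-efficient learning. *J. Comput. Syst. Sci.* 60(1).
- Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54(189).
- Valiant, L. G. 1984. A theory of the learnable. *Commun. ACM* 27(11).
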